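\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\M}{\mathsf{M}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\la}{\boldsymbol{\lambda}}
\newcommand{\lm}{\bar{\lambda}}
\newcommand{\tP}{\tilde{P}}
\newcommand{\tU}{\tilde{U}}
\newcommand{\Tc}{\Theta_{\mathrm{c}}}
\newcommand{\Ts}{\Theta_{\mathrm{s}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\dist}{\mathrm{dist}}
\allowdisplaybreaks

\begin{document}
\title{Multi-Sensor Detection under Variable-Length Coding\\ Beyond Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
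\maketitle

\begin{abstract}
We study testing against independence under expected-rate constraints, for sensors whose observations have a strictly positive joint pmf on finite alphabets. For two cooperating sensors we find a single-letter expression for the optimal type-II error exponent in two situations, neither of which requires a Markov chain. The expression holds for almost every source at all sufficiently high rates, including a band outside the Slepian--Wolf region. Under a less-noisy condition it holds at all rates. In both situations a type-I error budget $\epsilon$ multiplies both rates by $(1-\epsilon)^{-1}$. We then show that this simultaneous gain requires cooperation. For any number of non-cooperating sensors in the same two situations, we determine the exact exponent for small $\epsilon$, provided that every link is a bottleneck and every sensor is indispensable. To first order in $\epsilon$, the gain is then that of a single link.
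\end{abstract}

\section{Introduction}

In a sensor network, decisions are often taken far from where the data are collected, and the links in between have limited rate. Ahlswede and Csisz\'ar \cite{AC} determined how this limit affects the type-II error exponent when a detector tests whether its observation is independent of that of one sensor. Salehkalaibar and Wigger \cite{SW} constrained only the \emph{expected} message length. The sensor can then stay silent with probability $\epsilon$, the permitted type-I error, and this multiplies its rate by $(1-\epsilon)^{-1}$.

Hamad, Wigger, and Sarkiss \cite{HWS} obtained this factor on both links of a two-sensor system in which the second sensor hears the first; see \cite{HWS2} for multi-hop networks. They assumed the Markov chain $X_1\leftrightarrow X_2\leftrightarrow Y$ between the observations of the sensors and the detector. They also pointed out a gap in the converse of Zhao and Lai \cite{ZL} for general sources. Under their Markov chain, the first sensor knows nothing about $Y$ that the second does not. Two questions thus remain. What is the exponent when both sensors matter? And is it cooperation that makes the gain available on all links at once?

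The closest earlier results concern fixed-length coding with vanishing type-I error, or the equivalent source coding problem under logarithmic loss. Vera, Rey Vega, and Piantanida \cite{Vera} solved the cooperative problem under $X_1\leftrightarrow X_2\leftrightarrow Y$ and under $X_1\leftrightarrow Y\leftrightarrow X_2$. The non-cooperative problem was solved in \cite{CW,ZE} for sensors that are independent given $Y$. Each of these assumptions holds only on a set of sources of measure zero. The general problem contains that of K\"orner and Marton \cite{KM}, where linear codes beat quantization and binning.

In this paper we determine the exponent of the cooperative system, for a positive pmf of the sensor observations, under either of two conditions. The first holds for Lebesgue-almost every source, and it gives the answer whenever the exponent exceeds a threshold that lies strictly below the centralized exponent. Some such threshold is necessary (Remark~\ref{rem:KM}). The second is a less-noisy condition, and it gives the answer at all rates. It covers, for example, sufficiently noisy sensors that observe a hidden bit which the detector sees through a binary symmetric channel. In both cases Theorem~\ref{thm1} states that
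\begin{equation}
\theta^*_\epsilon(\R)=\Tc\big(\R/(1-\epsilon)\big),
\end{equation}
where $\Tc$ is the single-letter inner bound of \cite{Vera}.

Theorem~\ref{thm2} treats $K$ non-cooperating sensors under the same conditions. It gives the exact exponent for small $\epsilon$ when every link is a bottleneck and every sensor is indispensable. At such rates, if the single-letter fixed-length exponent $\Ts$ is differentiable,
\begin{equation}\label{eq:max}
\theta^*_\epsilon(\R)=\Ts(\R)+\epsilon\max_k R_k\,\partial_k\Ts(\R)+o(\epsilon).
\end{equation}
A gain on all links would put a sum in place of this maximum.

Our converse uses the change of measure of \cite{TW,HWS} and an auxiliary source that makes the sensors conditionally independent, as in \cite{WA,RW}. We restore the Markov chains with strong data processing and with wringing \cite{Ahl}, the latter in the form of revealing a sparse random set of coordinates \cite{Mon}. Single-letterization then leaves one error term, and the main step is to show that our conditions control it.

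\textit{Notation:} We write $[k]=\{1,\dots,k\}$, $\X=(X_1,\dots,X_K)$, and $\X_B=(X_k)_{k\in B}$. The sample at time $t$ is $\X_t=(X_{1,t},\dots,X_{K,t})$. The length of a bit-string $\M$ is $\len(\M)$, logarithms are binary, $h_{\mathrm b}$ is the binary entropy, and $\|\cdot\|$ is the $\ell_1$ norm. We regard $P_{\X|V}$ as a random pmf, and conditional divergences are averaged under their first argument. The right partial derivative is $\partial_k^+$.

\section{System Model}

Transmitter $k\in[K]$ observes $X_k^n$ and the receiver observes $Y^n$, where
\begin{align}
\text{under }\mathcal H=0&:\quad(\X^n,Y^n)\sim\text{i.i.d. }P_{\X Y},\\
\text{under }\mathcal H=1&:\quad(\X^n,Y^n)\sim\text{i.i.d. }P_{\X}P_Y.
\end{align}
All alphabets are finite with at least two letters. Throughout, $P_Y$ is positive and
\begin{equation}\label{eq:pos}
P_\X(\x)>0\quad\text{for all }\x\in\mathcal X=\mathcal X_1\times\dots\times\mathcal X_K.
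\end{equation}
In the \emph{cooperative setup} of \cite{ZL,HWS} we have $K=2$, $\M_1=\phi_1(X_1^n)$, and $\M_2=\phi_2(X_2^n,\M_1)$. In the \emph{separate setup}, $K\ge2$ is arbitrary and $\M_k=\phi_k(X_k^n)$. The messages are bit-strings that satisfy
\begin{equation}\label{eq:rate}
\E[\len(\M_k)]\le nR_k,\qquad k\in[K],
\end{equation}
for given rates $R_k>0$. The receiver forms a guess $\hat{\mathcal H}$ from $\M=(\M_1,\dots,\M_K)$ and $Y^n$. Its error probabilities are $\alpha_n=\Pr[\hat{\mathcal H}=1|\mathcal H=0]$ and $\beta_n=\Pr[\hat{\mathcal H}=0|\mathcal H=1]$.

\begin{definition}
For $\epsilon\in(0,1)$, the optimal exponent $\theta^*_\epsilon(\R)$ is the supremum of $\liminf_n-\frac1n\log\beta_n$ over all sequences of codes that satisfy \eqref{eq:rate} and $\alpha_n\le\epsilon$ for large $n$. Requiring $\len(\M_k)\le nR_k$ in place of \eqref{eq:rate} defines $\theta^*_{\epsilon,\mathrm{Fix}}(\R)$.
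\end{definition}

\section{Main Results}

A \emph{system} is a tuple $\U=(U_0,U_1,\dots,U_K)$ of finite random variables with
\begin{equation}
P_{\U|\X Y}=P_{U_0}\prod_{k=1}^KP_{U_k|X_kJ_k}.
\end{equation}
Here $J_k=U_0$, except that $J_2=(U_0,U_1)$ in the cooperative setup. We write $\U_B=(U_0,(U_k)_{k\in B})$, so the time-sharing variable $U_0$ is always included. A rate vector $\rr$ is \emph{feasible} for $\U$ in the cooperative setup if
\begin{equation}\label{eq:fc}
r_1\ge I(U_1;X_1|U_0X_2),\qquad r_2\ge I(U_2;X_2|U_0U_1),\qquad r_1+r_2\ge I(\U;\X),
\end{equation}
and in the separate setup if
\begin{equation}\label{eq:fs}
\sum_{k\notin B}r_k\ge I(\U;\X|\U_B)\quad\text{for all }B\subseteq[K].
\end{equation}
Let $\Tc(\rr)$ and $\Ts(\rr)$ be the suprema of $I(\U;Y)$ under \eqref{eq:fc} and \eqref{eq:fs}, respectively. We write $\Theta$ in statements that apply to both. The function $\Theta$ is nondecreasing and, by time-sharing, concave. It is therefore continuous and has supergradients at every $\rr>0$.

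A finite random variable $S$, produced from $\X$ by a channel $P_{S|\X}$, is \emph{separating} if $X_1,\dots,X_K$ are independent given $S$. We consider two conditions on the source.
\begin{itemize}
\item[(G)] $P_{\X Y}$ is positive, and the pmfs $P_{Y|\X=\x}$, $\x\in\mathcal X$, are pairwise distinct.
\item[(L)] There are a separating $S$ and a constant $c\in(0,1]$ such that the channels $P_{S|\X}$ and $P_{Y|\X}$ satisfy
\begin{equation}\label{eq:L}
c\,I(V;S)\le I(V;Y)\le c\,I(V;\X)
\end{equation}
for every chain $V\leftrightarrow\X\leftrightarrow(S,Y)$, whatever the law of $(V,\X)$.
\end{itemize}
On any given alphabets, (G) holds on an open set of full measure.

\begin{thm}\label{thm1}
Assume (G) or (L). There is a threshold $\theta_0$ that depends only on $P_{\X Y}$, with $\theta_0<I(\X;Y)$ under (G) and $\theta_0=0$ under (L), such that the following holds in the cooperative setup for every $\epsilon\in(0,1)$:
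\begin{align}
\theta^*_\epsilon(\R)&=\Tc\big(\R/(1-\epsilon)\big)&&\text{if }\Tc\big(\R/(1-\epsilon)\big)\ge\theta_0,\\
\theta^*_{\epsilon,\mathrm{Fix}}(\R)&=\Tc(\R)&&\text{if }\Tc(\R)\ge\theta_0.
\end{align}
\end{thm}

\begin{thm}\label{thm2}
Assume (G) or (L). In the separate setup there is a threshold $\theta_0$ with the same properties such that the following holds whenever $\Ts(\R)>\theta_0$.
\begin{itemize}
\item[(a)] $\theta^*_{\epsilon,\mathrm{Fix}}(\R)=\Ts(\R)$ for every $\epsilon\in(0,1)$.
\item[(b)] If $\epsilon\in(0,1)$ and $\partial_k^+\Ts(\R/(1-\epsilon))>0$ for at least two indices $k$, then $\theta^*_\epsilon(\R)<\Ts(\R/(1-\epsilon))$.
\item[(c)] Suppose that $\partial^+_k\Ts(\R)>0$ and $\Ts(\R)>I(\X_{[K]\setminus\{k\}};Y)$ for all $k$. Then for all sufficiently small $\epsilon$,
\begin{equation}\label{eq:onoff}
\theta^*_\epsilon(\R)=\sup\ \Ts\left(\frac{R_1}{P(A_1)},\dots,\frac{R_K}{P(A_K)}\right).
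\end{equation}
The supremum is over all $m$ and all events $A_k$ determined by $X_k^m$ with $P(A_1\cap\dots\cap A_K)>1-\epsilon$. If $\Ts$ is also differentiable at $\R$, then \eqref{eq:max} holds.
\end{itemize}
\end{thm}
\begin{IEEEproof}
Section~\ref{sec:ach} gives the lower bounds for both theorems. Sections~\ref{sec:conv} and~\ref{sec:sep} give the upper bounds.
\end{IEEEproof}

The two hypotheses in (c) are what we mean by bottleneck links and indispensable sensors. For two dependent sensors under (G), they hold just below any interior point of the sum-rate face of the Slepian--Wolf region. The constraint in \eqref{eq:onoff} involves only the noise stability of $P_\X$. For independent sensors it reads $\prod_kP(A_k)>1-\epsilon$.

\subsection{Examples and Comparison with Earlier Expressions}

\begin{example}
If some separating $S$ is a degraded version of $Y$, then (L) holds with $c=1$. This covers sensors that are independent given $Y$, and independent sensors with arbitrary $Y$. It also covers all binary triples with
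\[
\mathrm{Cov}(X_1,X_2)>0\ge\mathrm{Cov}(X_1,X_2|Y=y),\qquad y\in\{0,1\}.
\]
Indeed, each segment from $P_\X$ to $P_{\X|Y=y}$ then contains a product pmf, and these two pmfs are the posteriors of a degraded version of $Y$. This class has nonempty interior. The inequalities are strict, for instance, when $Y$ is uniform, $P_{\X|Y=0}=(0.70,0.14,0.14,0.02)$ on $(00,01,10,11)$, and $P_{\X|Y=1}$ is the reversed vector.
\end{example}

\begin{example}
Let $X_1,\dots,X_K,Y$ be independent given a hidden uniform $S\in\{\pm1\}$, with $Y\in\{\pm1\}$ and $\E[Y|S]=\varrho S$, $\varrho\neq0$. Put $\mu=\max_\x|\E[S|\X=\x]|$. If $\mu^2\le1/2$, then (L) holds with $c=\varrho^2/2$. The left inequality in \eqref{eq:L} follows because $z\mapsto c\,h_{\mathrm b}(\frac{1+z}2)-h_{\mathrm b}(\frac{1+\varrho z}2)$ is convex on $[-\mu,\mu]$. For the right one, $P_{Y|\X}$ factors through a binary symmetric channel of correlation $\varrho\mu$, which contracts mutual information by $\varrho^2\mu^2$ \cite{AG}. Two sensors that observe $S$ through binary symmetric channels with crossover probabilities in $[0.3,0.5]$ satisfy $\mu^2\le 1/2$.
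\end{example}

\begin{remark}
The Zhao--Lai expression, as quoted in \cite{HWS}, imposes $R_1\ge I(U_1;X_1)$. Under (G) it reaches $I(\X;Y)$ only if $(U_1,U_2)$ determines $\X$. By \eqref{eq:pos}, $U_1$ must then determine $X_1$, so $R_1\ge H(X_1)$. But $\Tc(H(X_1|X_2),H(X_2))=I(\X;Y)$. That expression is therefore incorrect at some rates for every source with dependent sensors that satisfies (G).
\end{remark}

\begin{remark}\label{rem:KM}
The threshold cannot be dropped under (G). Let $X_1,X_2$ be uniform bits that differ with probability $p\in(0,1/2)$, let $Y=X_1\oplus X_2$, and let $h_{\mathrm b}(p)<R<(1+h_{\mathrm b}(p))/2$. A system that nearly determines $Y$ nearly determines $\X$, so $\Ts(R,R)\le\Tc(R,R)<h_{\mathrm b}(p)$. By \cite{KM}, some code of length $m$ and rates $(R,R)$ has $\frac1mI(\M;Y^m)>\Tc(R,R)$, and the left side is an achievable exponent by Stein's lemma. Both sides are continuous in $P_{Y|\X}$, so the inequality persists for nearby sources that satisfy (G).
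\end{remark}

\section{Achievability Proof}\label{sec:ach}

Fix $\rr>0$ and a system for which its rate constraints hold strictly. All terminals share a typical sequence $u_0^n$. In the cooperative setup we use the following form of the scheme in \cite{Vera}.

\underline{Transmitter 1}: It quantizes $X_1^n$ to $U_1^n$ with a random codebook of rate just above $I(U_1;X_1|U_0)$. It sends the first $\lfloor nr_1\rfloor$ bits of the index, or the whole index if that is shorter.

\underline{Transmitter 2}: It recovers $U_1^n$ with the help of $X_2^n$, as the first constraint in \eqref{eq:fc} allows. It quantizes $X_2^n$ to $U_2^n$ with a conditional codebook of rate just above $I(U_2;X_2|U_0U_1)$. It sends this index and the missing bits of the first one, as the other two constraints allow.

\underline{Receiver}: It declares $\hat{\mathcal H}=0$ if and only if $(\U^n,Y^n)$ is jointly typical.

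In the separate setup we use the quantize-bin-test scheme of \cite[Theorem 1]{RW}, which achieves $I(\U;Y)$ under \eqref{eq:fs} with $\alpha_n\to0$.

\subsection{Analysis}
For the cooperative scheme, the covering, packing, and Markov lemmas \cite{EK} give $\alpha_n\to0$. Under $\mathcal H=1$ the decoded sequences are independent of $Y^n$, so the exponent approaches $I(\U;Y)$. By continuity, $\Theta(\rr)$ is thus achievable in both setups with fixed lengths and $\alpha_n\to0$.

For variable-length coding we add silence, as in \cite{SW,HWS}. Reserve the first $m$ samples. Transmitter $k$ codes the remaining samples at a rate just below $R_k/P(A_k)$ if $A_k$ occurs, and otherwise it sends only a flag. The receiver declares $\hat{\mathcal H}=1$ if any transmitter is silent. This achieves \eqref{eq:onoff}. In the cooperative setup, Transmitter 2 is silent exactly when Transmitter 1 is. Letting $P(A_1)\downarrow1-\epsilon$ achieves $\Tc(\R/(1-\epsilon))$. \hfill$\blacksquare$

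\section{Converse Proof to Theorem~\ref{thm1}}\label{sec:conv}

This section treats both setups together. Its core is the following statement.

\begin{prop}\label{prop}
Assume (G) or (L), and let $\rr>0$ and $\eta>0$. Suppose that for infinitely many $n$ there is a code with $\beta_n\le2^{-n\theta}$ and
\[
\Pr\big[\hat{\mathcal H}=0\text{ and }\len(\M_k)\le nr_k\text{ for all }k\,\big|\,\mathcal H=0\big]\ge2\eta .
\]
Then $\theta\le\max\{\Theta(\rr),\theta_0\}$.
\end{prop}

\subsection{Supporting Hyperplanes}

For $\la\ge0$ put $\lm=\max_k\lambda_k$, and let $\rho_{\la}(\U)$ be the minimum of $\la\cdot\rr$ over the rates feasible for $\U$. Define
\[
L_{\la}(\U)=I(\U;Y)-\rho_{\la}(\U),\qquad\Phi(\la)=\sup_\U L_{\la}(\U).
\]
Then $\Theta(\rr)\le\la\cdot\rr+\Phi(\la)$, with equality exactly when $\la$ is a supergradient at $\rr$.

Suppose that $\lambda_1\le\dots\le\lambda_K$, which relabeling always achieves in the separate setup. Then $\la\cdot\rr$ is a nonnegative combination of the sums $r_k+\dots+r_K$. The constraints on these sums are all tight at $r_k=I(U_k;\X|\U_{[k-1]})$. This point is feasible; in the separate setup the reason is that $I(U_k;\X|\U_B)$ decreases as $B$ grows. Hence
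\begin{equation}\label{eq:rho1}
\rho_{\la}(\U)=\sum_k\lambda_kI(U_k;\X|\U_{[k-1]})=\lm I(\U;\X)-\sum_{k<K}(\lambda_{k+1}-\lambda_k)I(\U_{[k]};\X).
\end{equation}
In the cooperative setup with $\lambda_1>\lambda_2$, the minimizer is $(I(\U;X_1|X_2),I(\U;X_2))$, and
\begin{equation}\label{eq:rho2}
\rho_{\la}(\U)=\lm I(\U;\X)-(\lambda_1-\lambda_2)I(\U;X_2).
\end{equation}

We call every $B\subseteq[K]$ \emph{admissible} in the separate setup, and only $\emptyset,[1],[2]$ in the cooperative setup. With $\pi_k=P_{X_k|U_kJ_k}$, Bayes' rule gives
\begin{equation}\label{eq:F}
P_{\X|\U_B}=F_B\big((\pi_k)_{k\in B}\big)\qquad\text{for admissible }B.
\end{equation}
Here $F_B$ is the normalization of $P_\X\prod_{k\in B}\pi_k/P_{X_k}$, except that in the cooperative setup $F_{[2]}(\x)=\pi_2(x_2)F_{[1]}(x_1|x_2)$. These maps do not depend on the system, and they are Lipschitz by \eqref{eq:pos}.

There is always a separating $S^+$ whose channel $P_{S^+|\X}$ is positive. To see this, let $N$ be the channel on $\mathcal X$ that independently replaces each coordinate by a uniform letter with a small probability. By \eqref{eq:pos}, $P_\X N^{-1}$ is a positive pmf. Let $S^+$ have this pmf, and obtain $\X$ from it through $N$.

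The next two lemmas are single-letter statements, proved in the appendices.

\begin{lemma}\label{lem:slope}
Let $\rr>0$. Under (L), $\Theta$ has a supergradient at $\rr$ with $\lambda_k\le c$ for all $k$, except possibly for $k=1$ in the cooperative setup. Under (G), for each $\lambda_0>0$ there is a $\theta_0<I(\X;Y)$ such that $\Theta(\rr)\ge\theta_0$ implies $\lm<\lambda_0$ for every supergradient at $\rr$.
\end{lemma}

\begin{lemma}\label{lem:stab}
Under (G) there is a $\lambda_0\in(0,1)$ with the following property. For every $\la\in(0,\lambda_0]^K$ and every system $\U$, there is a finite set $\mathcal P$ of pmfs on $\mathcal X$ such that
\begin{equation}\label{eq:stab1}
L_{\la}(\U)+\sqrt{\lm}\;\E\,\dist(P_{\X|\U},\mathcal P)^2\le\Phi(\la).
\end{equation}
Moreover, let $(V',\X)$ have any finite law, let $V$ be a function of $V'$, and let $S^+$ and $Y$ be produced from $\X$ by their channels. Then
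\begin{equation}\label{eq:stab2}
\lm I(V';S^+|V)-I(V';Y|V)\le\sqrt{\lm}\;\E\,\dist(P_{\X|V'},\mathcal P)^2 .
\end{equation}
\end{lemma}

Under (G), we take $\lambda_0$ from Lemma~\ref{lem:stab} and then $\theta_0$ from Lemma~\ref{lem:slope}, and we set $S=S^+$. Under (L), we fix $\tau\in(0,1)$ and replace the variable $S$ of that condition by a mixture. An independent selector, which is part of the new $S$, picks the old $S$, or $\X$, or $S^+$, with probabilities $1-\tau$, $\tau/2$, $\tau/2$. The new $S$ is separating, and for all input laws
\begin{equation}\label{eq:Ltau}
c\,I(V;S)\le I(V;Y)+\tau\log|\mathcal X|.
\end{equation}
In both cases there is a $\kappa>0$ such that some letter of $S$ has probability at least $\kappa$ under every input. By convexity, the channel $P_{S|\X}$ thus contracts every divergence by the factor $1-\kappa$.

\subsection{Change of Measure and the Type-II Error Exponent}

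Take the codes of Proposition~\ref{prop}. Let $\mathcal B$ be the set of $\x^n$ for which all length bounds hold and $\Pr[\hat{\mathcal H}=0|\X^n=\x^n,\mathcal H=0]\ge\eta$. Then $P_\X^n(\mathcal B)\ge\eta$. Let $P$ be the law under $\mathcal H=0$, extended by generating $S^n$ memorylessly from $\X^n$, conditionally independently of $Y^n$. Let $\tP$ be $P$ conditioned on $\X^n\in\mathcal B$. Both channels remain memoryless under $\tP$, and
\begin{equation}
D(\tP\|P)\le d_0:=\log(1/\eta).
\end{equation}
From now on, entropies and informations of code variables are computed under $\tP$.

Enlarge the acceptance set of each message tuple to its Hamming neighborhood of radius $n^{2/3}$. By the blowing-up lemma \cite[Chapter 5]{CK}, the enlarged test accepts with probability $1-o(1)$ under $\tP$. By \cite[Lemma 5.1]{CK}, it accepts with probability at most $2^{o(n)}\beta_n$ under $P_\M P_Y^n$. Data processing gives
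\begin{equation}\label{eq:typeII}
n\theta-o(n)\le D(\tP_{\M Y^n}\|P_\M P_Y^n)\le I(\M;Y^n)+2d_0 .
\end{equation}

\subsection{Recovering the Markov Chains}

Put $Q_t=(\X^{t-1},S_{t+1}^n)$, and let $T$ be an independent uniform index in $[n]$. Under $P$, given $Q_t$, the future samples of the different sensors are independent of each other and of $\X_t$. They act as private randomness, so $(Q_t,\M_1,\dots,\M_K)$ is a system for $\X_t$. We need a comparable statement under $\tP$.

\begin{lemma}\label{lem:cal}
Let each $W_t$ be a function of $(\X^n,S_{t+1}^n)$ and of independent coins, with $H(W_t)\le\omega$. Then for every $B$,
\begin{equation}\label{eq:cal}
\frac1n\sum_{t=1}^nD\big(\tP_{\X_t|\M_BQ_tW_{t+1}^n}\big\|P_{\X_t|\M_BQ_t}\big)\le\frac{d_0/n+\omega}{\kappa}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $g_t$ be the $t$-th summand, and let $g_t'$ be the same divergence for $S_t$ in place of $\X_t$. Under both conditional laws, $S_t$ is obtained from $\X_t$ through $P_{S|\X}$. Hence $g_t'\le(1-\kappa)g_t$. Put
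\[
G_t=D\big(\tP_{\M_B\X^tS_{t+1}^n|W_{t+1}^n}\big\|P_{\M_B\X^tS_{t+1}^n}\big).
\]
Removing $W_t$ from the conditioning lowers $G_{t-1}$ by at most $\omega$. The chain rule then gives $G_{t-1}-\omega\le G_t-g_t+g_t'\le G_t-\kappa g_t$. Sum over $t$ and use $G_0\ge0$ and $G_n\le d_0$.
\end{IEEEproof}

\begin{lemma}\label{lem:sys}
There are systems $\U=\U^{(n)}$ such that, for every admissible $B$, the random pmfs $\tP_{\X_T|T\M_BQ_T}$ and $P_{\X|\U_B}$ can be coupled at expected distance $o(1)$. In the cooperative setup under (L), the same holds, with other systems, for $Q_t'=(X_2^{t-1},S_{t+1}^n)$ in place of $Q_t$.
\end{lemma}
\begin{IEEEproof}
Write $\X=\X_T$ and $S=S_T$. We shall choose variables $\tU_0,\dots,\tU_K$, define $\tilde J_k$ from them as for a system, and let $\U$ be the system with pmf $P_\X\tP_{\tU_0}\prod_k\tP_{\tU_k|X_k\tilde J_k}$. The divergence of $\tP_{\X\tilde\U}$ from this pmf is
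\begin{equation}\label{eq:defect}
D(\tP_{\X|\tU_0}\|P_\X)+\sum_kH(\tU_k|X_k\tilde J_k)-H(\tU_1\cdots\tU_K|\X\tU_0).
\end{equation}
We show that it vanishes. The two pmfs are then at distance $o(1)$ by Pinsker's inequality. Under a maximal coupling of $\tilde\U_B$ and $\U_B$, the posteriors $\tP_{\X|\tilde\U_B}$ and $P_{\X|\U_B}$ are then also at expected distance $o(1)$.

\emph{Cooperative setup.} Take $\tU_0=(T,Q_T)$ and $\tU_k=\M_k$. Then \eqref{eq:defect} equals
\[
D(\tP_{\X|\tU_0}\|P_\X)+I(\M_1;X_2|X_1\tU_0)+I(\M_2;X_1|X_2\tU_0\M_1).
\]
The corresponding Markov chains hold under $P$. The second term is therefore at most $D(\tP_{X_2|X_1\tU_0\M_1}\|P_{X_2|X_1})$, and the third is at most $D(\tP_{X_1|X_2\tilde\U}\|P_{X_1|X_2\tilde\U})$. Lemma~\ref{lem:cal}, with constant $W_t$ and $B=\emptyset,[1],[2]$, shows that all three terms vanish.

For $Q_t'$, the bounds on the first two terms persist by convexity. Under $P$, the law of $X_{1,t}$ given $(\M_1,X_2^n,S_{t+1}^n)$ does not depend on $X_{2,t+1}^n$. So the third term is at most
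\[
\frac1n\sum_tD\big(\tP_{X_{1,t}|\M_1X_2^nS_{t+1}^n}\big\|P_{X_{1,t}|\M_1X_2^nS_{t+1}^n}\big).
\]
Since $S_t$ reveals $\X_t$ with probability $\tau/2$, each summand is at most $2/\tau$ times the same divergence for $S_t$. Those divergences sum to at most $d_0$ by the chain rule.

\emph{Separate setup.} Let $\tU_{k,t}$ be the pmf $P_{X_{k,t}|\M_kQ_t}$, rounded to a grid of pmfs with mesh $1/n$. It is a function of $(X_k^n,S_{t+1}^n)$. Put $\Lambda_t=(\X_t,\tU_{1,t},\dots,\tU_{K,t})$. Using independent coins, let $W_t$ equal $\Lambda_t$ with probability $n^{-1/2}$ and an erasure otherwise. Then $\omega=O(n^{-1/2}\log n)$, so \eqref{eq:cal} vanishes. Take
\[
\tU_0=(T,S^{T-1},S_{T+1}^n,W_{T+1}^n),\qquad\tU_k=\tU_{k,T}.
\]
Adding $S^{t-1}$ to the conditioning does not change \eqref{eq:cal}, because $Q_t$ contains $\X^{t-1}$. After this addition, the conditioning variables determine $\tilde\U_B$. By convexity, the case $B=\emptyset$ shows that the first term of \eqref{eq:defect} vanishes. The rest of \eqref{eq:defect} is at most
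\begin{equation}\label{eq:split}
\sum_kI(\tU_k;S|X_k\tU_0)+\Big[\sum_kH(\tU_k|X_k\tU_0S)-H(\tU_1\cdots\tU_K|\X\tU_0S)\Big].
\end{equation}
Since $\tilde\U\leftrightarrow\X\leftrightarrow S$, the $k$-th information is at most $D(\tP_{\X|X_k\tU_0\tU_k}\|P_{\X|X_k})$. This vanishes by \eqref{eq:cal} with $B=\{k\}$. Under $P$, the sequences $X_k^n$ are independent given $(S^n,W_{t+1}^n)$, because a revealed $\Lambda_{t'}$ constrains each of them separately. Hence the bracket in \eqref{eq:split} is at most
\[
\frac1n\sum_tD\big(\tP_{\Lambda_t|S^nW_{t+1}^n}\big\|P_{\Lambda_t|S^nW_{t+1}^n}\big)=\frac{1}{\sqrt n}\,D(\tP_{W^n|S^n}\|P_{W^n|S^n})\le\frac{d_0}{\sqrt n},
\]
where the equality is the chain rule. So \eqref{eq:defect} vanishes.

Finally, \eqref{eq:cal} and \eqref{eq:F} show that $\tP_{\X|T\M_BQ_TW_{T+1}^nS^{T-1}}$ is at expected distance $o(1)$ from $F_B((\tU_k)_{k\in B})$. By Jensen's inequality, so are the two coarser posteriors $\tP_{\X|\tilde\U_B}$ and $\tP_{\X|T\M_BQ_T}$. These two are therefore close to each other.
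\end{IEEEproof}

\subsection{Single-Letter Bounds on the Rates and the Exponent}

For $Z\in\{\X,X_2,S,Y\}$ define
\[
\delta_Z(B)=\tfrac1nH(Z^n|\M_B)-H(Z_T|T\M_BQ_T),\qquad\delta_Z=\delta_Z([K]).
\]
Since $Q_t$ contains $\X^{t-1}$, both $\delta_\X(B)$ and $\delta_{X_2}(B)$ are nonnegative. Since $D(\tP\|P)\le d_0$, the law of $Z_T$ tends to $P_Z$ and $\frac1nH(Z^n)\to H(Z)$. Lemma~\ref{lem:sys} and the uniform continuity of entropy give, for admissible $B$,
\begin{equation}\label{eq:sl}
\tfrac1nI(\M_B;Z^n)=I(\U_B;Z)-\delta_Z(B)+o(1).
\end{equation}

On $\mathcal B$ the lengths are bounded, so $H(\M_k)\le nr_k+1$. Use $H(\M_k)\ge I(\M_k;\X^n|\M_{[k-1]})$ in the case of \eqref{eq:rho1}. In the case of \eqref{eq:rho2}, use $H(\M_1)\ge I(\M;X_1^n|X_2^n)$ and $H(\M_1)+H(\M_2)\ge I(\M;\X^n)$. Thus $n\la\cdot\rr+O(1)$ is at least the right side of \eqref{eq:rho1} or \eqref{eq:rho2}, with $(\M,\X^n)$ in place of $(\U,\X)$. Combining this with \eqref{eq:typeII} and \eqref{eq:sl}, and dropping nonpositive terms, yields
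\begin{equation}\label{eq:main}
\theta-\la\cdot\rr\le L_{\la}(\U)+\lm\delta_\X-\delta_Y+o(1).
\end{equation}

We now bound the error term $\lm\delta_\X-\delta_Y$. Put
\[
V=(T,\M,Y^{T-1},S_{T+1}^n),\qquad V'=(V,\X^{T-1}),\qquad i_Z=I(V';Z_T|V).
\]
Note that $\tP_{\X_T|V'}=\tP_{\X_T|T\M Q_T}$. Telescoping $H(Z^tS_{t+1}^n|\M)$ gives Csisz\'ar's identity \cite{CK},
\[
H(Z^n|\M)-H(S^n|\M)=\sum_t\big[H(Z_t|\M Z^{t-1}S_{t+1}^n)-H(S_t|\M Z^{t-1}S_{t+1}^n)\big].
\]
For $Z=\X$ it says that $\delta_\X=\delta_S$. For $Z=Y$ it says that $\delta_Y-\delta_S=i_Y-i_S$. Also $\delta_S\ge i_S$, because $\frac1nH(S^n|\M)\ge H(S_T|V)$. Hence
\begin{equation}\label{eq:key}
\mu\,\delta_\X-\delta_Y=-(1-\mu)\delta_S+i_S-i_Y\le\mu\,i_S-i_Y\qquad\text{for all }\mu\le1.
\end{equation}

\emph{Proof of Proposition~\ref{prop} under (G).} Increasing $\rr$ preserves the hypothesis. If $\Theta(\rr)<\theta_0$, increase $\rr$ until $\Theta(\rr)=\theta_0$. By Lemma~\ref{lem:slope}, the supergradients at $\rr$ then have all entries below $\lambda_0$. For any $\la\in(0,\lambda_0]^K$, apply Lemma~\ref{lem:stab} to $\U$. By \eqref{eq:key}, \eqref{eq:stab2}, and Lemma~\ref{lem:sys},
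\[
\lm\delta_\X-\delta_Y\le\sqrt{\lm}\;\E\,\dist(P_{\X|\U},\mathcal P)^2+o(1),
\]
where we used that $\dist(\cdot,\mathcal P)^2$ is Lipschitz uniformly in $\mathcal P$. Now \eqref{eq:main} and \eqref{eq:stab1} give $\theta\le\la\cdot\rr+\Phi(\la)$. Let $\la$ decrease to a supergradient. Since $\Phi$ is nonincreasing, $\theta\le\Theta(\rr)$.

\emph{Proof of Proposition~\ref{prop} under (L).} Take $\la$ from Lemma~\ref{lem:slope}. By \eqref{eq:key} and \eqref{eq:Ltau}, applied conditionally on $V$,
\begin{equation}\label{eq:cd}
c\,\delta_\X-\delta_Y\le\tau\log|\mathcal X|.
\end{equation}
If $\lm\le c$, then \eqref{eq:main} gives $\theta\le\Theta(\rr)+\tau\log|\mathcal X|$.

The remaining case is the cooperative setup with $\lambda_2\le c<\lambda_1$. Define $\delta'_Z$ with $Q_t'$ in place of $Q_t$. Repeat the derivation of \eqref{eq:main} with the second family of systems in Lemma~\ref{lem:sys}, and keep all terms. The error term becomes
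\begin{equation}\label{eq:err2}
\lambda_1(\delta'_\X-\delta'_{X_2})+\lambda_2\delta'_{X_2}-\delta'_Y .
\end{equation}
We have $\delta'_{X_2}\ge0$ as before. We also have $\delta'_\X\le\delta'_{X_2}$, because
\[
\sum_tH(X_{1,t}|\M X_2^tS_{t+1}^n)\ge\sum_tH(X_{1,t}|\M X_2^nX_{1,t+1}^n)=H(X_1^n|\M X_2^n).
\]
So \eqref{eq:err2} is at most $c\,\delta'_\X-\delta'_Y$. Moreover $\delta_Z-\delta'_Z=I(X_1^{T-1};Z_T|T\M Q'_T)$, and the right inequality in \eqref{eq:L} gives $c\,\delta'_\X-\delta'_Y\le c\,\delta_\X-\delta_Y$. By \eqref{eq:cd}, again $\theta\le\Theta(\rr)+\tau\log|\mathcal X|$. Letting $\tau\to0$ proves the proposition. \hfill$\blacksquare$

\subsection{Expected Rates and the Final Limits}

Proposition~\ref{prop} with $\rr=\R$ gives the fixed-length statements of both theorems. For variable lengths, let $\theta_0<\theta<\theta^*_\epsilon(\R)$, and take codes that satisfy \eqref{eq:rate}, $\alpha_n\le\epsilon$, and $\beta_n\le2^{-n\theta}$. For $\nu>0$, let $\hat r_k$ be the smallest multiple of $\nu$ that exceeds $\len(\M_k)/n$. At each grid point $\rr$ with $\Theta(\rr)<\theta$, the proposition gives $P(\hat{\mathcal H}=0,\hat\rr=\rr)\to0$. By Markov's inequality, finitely many grid points carry all but an arbitrarily small probability, uniformly in $n$. Hence, for large $n$,
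\begin{equation}\label{eq:rule}
\E\,\hat r_k\le R_k+\nu\quad\text{for all }k,\qquad P\big(\Theta(\hat\rr)\ge\theta\big)\ge1-\epsilon-\nu .
\end{equation}
Jensen's inequality, conditioned on the last event, gives $\theta\le\Theta\big((\R+\nu\mathbf 1)/(1-\epsilon-\nu)\big)$. Letting $\nu\to0$, we obtain in both setups
\begin{equation}\label{eq:ub}
\theta^*_\epsilon(\R)\le\max\big\{\Theta(\R/(1-\epsilon)),\theta_0\big\}.
\end{equation}
This completes the proof of Theorem~\ref{thm1}. \hfill$\blacksquare$

\section{Converse Proof to Theorem~\ref{thm2}}\label{sec:sep}

It remains to prove (b) and (c). In the separate setup, each $\hat r_k$ in \eqref{eq:rule} depends on $X_k^n$ alone. We exploit this through two known consequences of \eqref{eq:pos}. There are constants $a\in(0,1]$ and $\gamma<\infty$, independent of $n$, such that events $A_k$ determined by $X_k^n$ satisfy
\begin{align}
P(A_j\cap A_k)&\le\max\{P(A_j),P(A_k)\}^{1+a},\qquad j\ne k,\label{eq:hc}\\
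P(A_1\cap\dots\cap A_K)&\ge\prod_kP(A_k)^\gamma.\label{eq:rhc}
\end{align}
The first follows from hypercontractivity \cite{AG}. The second follows by iterating the two-set bound given by reverse hypercontractivity \cite{MOS}.

\subsection{Proof of Part (b)}
Suppose that \eqref{eq:ub} holds with equality. Let $\la$ be a supergradient at $\R/(1-\epsilon)$, and note that it has two positive entries. Put $s=\la\cdot\R/(1-\epsilon)$ and $f_k=\lambda_k\hat r_k$. Apply \eqref{eq:rule} along a sequence with $\theta\uparrow\Ts(\R/(1-\epsilon))$ and $\nu\to0$. Then $\sum_kf_k\ge s-o(1)$ on an event $\mathcal E$ of probability at least $1-\epsilon-o(1)$, while $\E f_k\le\lambda_kR_k+o(1)$. This forces $P(\mathcal E)\to1-\epsilon$, $\E f_k\to\lambda_kR_k$, and $\E|\sum_kf_k-s1_{\mathcal E}|\to0$.

In particular, the $f_k$ are uniformly integrable. Any limit law of $(f_1,\dots,f_K)$ has an atom at the origin, has coordinate sum in $\{0,s\}$, and has two coordinates with positive mean. By \eqref{eq:rhc}, its support is the product of the marginal supports. Let $y,z>0$ be support points of those two coordinates. Then $y=z=y+z=s$, a contradiction. \hfill$\blacksquare$

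\subsection{Proof of Part (c)}
Put $r_{\min}=\Ts(\R)-\max_kI(\X_{[K]\setminus\{k\}};Y)>0$. By upper semicontinuity of the superdifferential, all supergradients near $\R$ have entries in some interval $[\lambda_-,\lambda_+]$ with $\lambda_->0$. Choose $\sigma,\zeta>0$ with
\[
\sigma\le\frac1{2K},\qquad12\sigma\lambda_+\sum_kR_k\le r_{\min}\lambda_-,\qquad K\zeta^{a/2}\le\frac\sigma3 .
\]
Then take $\epsilon$ small; in particular, $4\epsilon<\min\{\zeta^{\gamma K},1/2\}$. The right side of \eqref{eq:onoff} is at least $\Ts(\R)$, so it suffices to consider $\Ts(\R)<\theta<\theta^*_\epsilon(\R)$. Take $\hat\rr$ from \eqref{eq:rule} with $\nu\le\epsilon$. We convert it in three steps into a rule under which each sensor is either silent or uses one fixed rate.

\emph{Step 1: pruning.} By \eqref{eq:fs}, $\Ts(\rr)\le I(\X_{[K]\setminus\{k\}};Y)+r_k$. So $\Ts(\hat\rr)\ge\theta$ implies $\hat r_k\ge r_{\min}$. Start from $A_k=\{\hat r_k\ge r_{\min}\}$, and let $\mathcal E=\{\Ts(\hat\rr)\ge\theta\}\cap\bigcap_kA_k$. As long as some $x_k^n\in A_k$ has $P(\mathcal E|x_k^n)<\sigma$, delete it from $A_k$ and update $\mathcal E$.

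Let $\Delta_k$ be the total probability deleted from $A_k$, and let $\Delta=\sum_k\Delta_k$. At the end, $1-P(\mathcal E)\le\epsilon+\nu+\sigma\Delta$ and $\Delta\le K(1-P(\mathcal E))$. Hence $P(\mathcal E)\ge1-4\epsilon$. With $p_k=P(A_k)$ and $\bar r_k=\E[\hat r_k|A_k]$, we have
\begin{equation}\label{eq:budget}
p_k\bar r_k+r_{\min}\Delta_k\le R_k+\nu .
\end{equation}

\emph{Step 2: averaging.} We claim that $\Ts(\bar\rr)\ge\theta$. Let $\la$ be a supergradient at $\bar\rr$, and put $f_k=\lambda_k\hat r_k$ and $s=\la\cdot\bar\rr+\theta-\Ts(\bar\rr)$. Then $\sum_kf_k\ge s$ on $\mathcal E$, and we must show that $\la\cdot\bar\rr\ge s$.

Choose $m_k$ with $P(A_k,f_k<m_k)\le\zeta\le P(A_k,f_k\le m_k)$. By \eqref{eq:rhc}, the event that $f_k\le m_k$ for all $k$ meets $\mathcal E$. Thus $e:=\sum_km_k-s\ge0$. Put $d_k=(m_k-f_k)^+1_{A_k}$ and $u_k=(f_k-m_k)^+1_{A_k}$. On $\mathcal E$ we have $\sum_kd_k\le e+\sum_ku_k$, and therefore
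\begin{equation}\label{eq:dip}
d_k1_{\mathcal E}\le e\,1\{d_k>0\}+\sum_{j\ne k}\min\{d_k,u_j\}.
\end{equation}
If $A,A'$ are events of different sensors and $P(A)\le\zeta$, then $P(A\cap A')\le\zeta^{a/2}(P(A)+P(A'))$. This is immediate if $P(A')\ge\sqrt\zeta$, and it follows from \eqref{eq:hc} otherwise. Integrating over level sets gives $\E\min\{d_k,u_j\}\le\zeta^{a/2}(\E d_k+\E u_j)$. Pruning ensures that $\E[d_k1_{\mathcal E}]\ge\sigma\E d_k$.

Write $d=\sum_k\E d_k$ and $u=\sum_k\E u_k$. Summing the expectations of \eqref{eq:dip} gives $d\le(e+d+u)/3$, that is, $2d\le e+u$. Since $p_k\ge1/2$,
\[
\la\cdot\bar\rr=\sum_k\Big(m_k+\frac{\E u_k-\E d_k}{p_k}\Big)\ge s+e+u-2d\ge s .
\]

\emph{Step 3: restoring the type-I constraint.} Put $g=\nu+\sigma\Delta$ and $q=\sum_k(1-p_k)\le4K\epsilon$. We have $P(\bigcap_kA_k)\ge1-\epsilon-g$. By \eqref{eq:hc}, exactly one sensor is silent with probability at least $q-K^2q^{1+a}$, which is at least $q/2$ for small $\epsilon$. If $3g<q$, let each silent sensor become active with a probability in $(2g/q,3g/q)$, using fresh samples as a coin. If $3g\ge q$, let all sensors always be active. In both cases the new events $A_k'$ satisfy $P(\bigcap_kA'_k)>1-\epsilon$ and $p_k\le P(A_k')\le p_k+3g$.

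Put $R'_k=R_k/P(A'_k)$. By \eqref{eq:budget}, $\bar r_k-R_k'\le12R_kg+2\nu-r_{\min}\Delta_k$. The point $\R'$ is near $\R$, so a supergradient at $\R'$ gives
\[
\theta\le\Ts(\bar\rr)\le\Ts(\R')+\Big(12\sigma\lambda_+\sum_kR_k-r_{\min}\lambda_-\Big)\Delta+O(\nu)\le\Ts(\R')+O(\nu).
\]
Letting $\nu\to0$ proves \eqref{eq:onoff}.

Finally, by \eqref{eq:hc} and Bonferroni's inequality, the events in \eqref{eq:onoff} satisfy $\sum_k(1-P(A_k))\le\epsilon+K^2\epsilon^{1+a}$. Conversely, any single sensor can be silent with probability arbitrarily close to $\epsilon$. A first-order expansion of $\Ts$ gives \eqref{eq:max}. \hfill$\blacksquare$

\appendices
\section{Proof of Lemma~\ref{lem:slope}}

Assume (L), and let $\la$ be a supergradient at $\rr$. In the cooperative setup we may assume $\lambda_2>c$. Put $\lambda'_k=\min\{\lambda_k,c\}$. After relabeling in the separate setup, $\la'$ is nondecreasing, and the indices with $\lambda_k<c$ form a set $[j]$. Given $\U$, delete $U_{j+1},\dots,U_K$ to obtain a system $\U'$. By \eqref{eq:L}, $I(\U;Y|\U_{[j]})\le c\,I(\U;\X|\U_{[j]})$. So \eqref{eq:rho1} gives $L_{\la'}(\U)\le L_{\la}(\U')$. Hence $\la'\cdot\rr+\Phi(\la')\le\la\cdot\rr+\Phi(\la)=\Theta(\rr)$, and $\la'$ is a supergradient.

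Assume (G). Let $\U^\xi$ be the system in which each $U_k$ equals $X_k$ with probability $1-\xi$ and is uniform otherwise. By positivity, as $\xi\to0$, we have $I(\U^\xi;Y)=I(\X;Y)-O(\xi)$ and $H(\X_{B^c}|\U^\xi_B)=H(\X|\X_B)+O(\xi)$. For $B\ne[K]$, the entropy $H(\X_{B^c}|\U^\xi)$ is of order $\xi\log(1/\xi)$. So there is a $\nu$ of that order with
\[
I(\U^\xi;\X|\U^\xi_B)\le H(\X|\X_B)-(K+1)\nu,\qquad B\ne[K].
\]
Under (G), an input pmf has zero mutual information across $P_{Y|\X}$ only if it is a point mass. By compactness of the simplex, there is thus a constant $C_\nu$ with $H(\X|\U)\le\nu/2+C_\nu I(\X;Y|\U)$ for all $\U$.

If $\Theta(\rr)$ is close enough to $I(\X;Y)$, then $\rr$ is feasible for a system with $H(\X|\U)\le\nu$. In either setup this gives $\sum_{k\notin B}r_k\ge H(\X|\X_B)-\nu$ for all $B$. So $\rr-\nu\mathbf 1$ satisfies \eqref{eq:fs} for $\U^\xi$. For $K=2$ it also satisfies \eqref{eq:fc}, since $I(U_1^\xi;X_1|X_2)\le I(U_1^\xi;X_1|U_2^\xi)$. Therefore
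\[
\nu\sum_k\lambda_k\le\Theta(\rr)-\Theta(\rr-\nu\mathbf 1)=O(\xi),
\]
and $\lm=O(1/\log(1/\xi))$. Choose $\xi$ small, and then $\theta_0$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:stab}}

Here $C$ denotes constants that depend only on $P_{\X Y}$ and the fixed $S^+$, and $\lambda_0$ is small in terms of them. We improve $\U$ twice: first by making all posteriors nearly deterministic, and then by merging those that lie near the same point mass.

\emph{Step 1: refinement.} Let $\ell_k$ be the random pmf on $\mathcal X_k$ proportional to $x\mapsto P_{U_k|X_kJ_k}(U_k|x,J_k)$. Then $P_{\X|\U_B}\propto P_\X\prod_{k\in B}\ell_k$ for admissible $B$. By \eqref{eq:pos}, this is a Lipschitz function of the $\ell_k$, and $\ell_k/C\le P_{X_k|\U_B}\le C\ell_k$ for $k\in B$.

Put $e_k=1-\max_x\ell_k(x)$, and call $k$ \emph{vague} if $e_k>\lambda_k^2$. Define the system $\U^+$ by $U_k^+=(U_k,X_k)$ if $k$ is vague and $U_k^+=U_k$ otherwise. Let $b_k=\E[e_k1\{k\text{ vague}\}]$ and $b=\sum_kb_k$. A vague $\ell_k$ is replaced by the point mass at $X_k$, so
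\begin{equation}\label{eq:b}
\E\|P_{\X|\U}-P_{\X|\U^+}\|^2\le Cb .
\end{equation}
We also have $H(U_k^+|U_kJ_k)\le Cb_k\log(1/\lambda_k)$. Refining $U_k$ raises each constraint that contains $r_k$ by at most this entropy, and it does not raise the others.

Every posterior $P_{\X|\U^+}$ is within $C\lm^2$ of a point mass. Draw two copies of $(\X,\U^+)$ independently given $\U$. If $k$ is vague, their values of $X_k$ differ with probability at least $e_k/C$. The two posteriors then lie near different point masses, so by (G) the pmfs they induce on $Y$ differ by at least $1/C$. Pinsker's inequality gives $I(\U^+;Y|\U)\ge b/C$. For small $\lambda_0$ this gain dominates the rate cost $C\sum_kb_k\lambda_k\log(1/\lambda_k)$, and
\begin{equation}\label{eq:gain1}
L_{\la}(\U^+)\ge L_{\la}(\U)+b/C .
\end{equation}

\emph{Step 2: merging.} In this step we write $\U$ for $\U^+$. Let $\hat U_k$ be the letter that maximizes $\ell_k$. Let $\hat J_k$ be constant, except that $\hat J_2=\hat U_1$ in the cooperative setup. Put
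\[
\pi_k=P_{X_k|U_kJ_k},\qquad\hat\pi_k=P_{X_k|\hat U_k\hat J_k},\qquad v_k=\E\|\pi_k-\hat\pi_k\|^2,\qquad v=\sum_kv_k.
\]
Let $\U^*$ be the system with no time-sharing and with test channels $P_{\hat U_k|X_k\hat J_k}$. Then $(X_k,U_k^*,J_k^*)$ has the law of $(X_k,\hat U_k,\hat J_k)$. By \eqref{eq:F}, for admissible $B$,
\begin{equation}\label{eq:v}
\E\big\|P_{\X|\U_B}-P_{\X|\U_B^*}(\cdot|\hat\U_B)\big\|^2\le Cv .
\end{equation}

We next show that
\begin{equation}\label{eq:tv}
\|P_{\X\hat\U}-P_{\X\U^*}\|\le Cv .
\end{equation}
The entries of $P_{X_k|J_k}$ are at least $1/C$, and $P(X_k\neq\hat U_k|J_k)\le C\lm^2$. So the entries of $P_{\hat U_k|J_k}$ are also at least $1/C$. The random matrix $G_k$ with rows $P_{X_k|\hat U_k=u,J_k}$ is within $C\lm^2$ of the identity, and $P_{\hat U_k|J_k}=P_{X_k|J_k}G_k^{-1}$. By Bayes' rule, the random channel $w_k=P_{\hat U_k|X_kJ_k}$ is thus a Lipschitz function of $(G_k,P_{X_k|J_k})$. By Jensen's inequality and \eqref{eq:v}, this pair has conditional variance at most $Cv$ given $\hat J_k$. Hence so does $w_k$.

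In the separate setup, $P_{\hat\U|\X}=\E\prod_kw_k$ and $P_{\U^*|\X}=\prod_k\E w_k$. Expanding around the means, the linear terms vanish, and \eqref{eq:tv} follows. In the cooperative setup, condition on a value of $(\hat U_1,X_2)$. It has the same probability under both laws, and this probability is at least $1/C$. The conditional pmf of $(X_1,\hat U_2)$ is the mean of the product $P_{X_1|X_2J_2}\,w_2$, while under $\U^*$ it is the product of the two means. Both factors have conditional variance at most $Cv$, the first by \eqref{eq:v}. This again gives \eqref{eq:tv}.

Let $Z\in\{Y,S^+\}$ and let $B$ be admissible, or let $(Z,B)=(X_2,[1])$. In these cases the pmfs $q_{\mathbf u}=P_{Z|\U_B^*=\mathbf u}$ have entries at least $1/C$. Write
\[
I(\U_B;Z)=\E\log\frac{q_{\hat\U_B}(Z)}{P_Z(Z)}+\E\,D\big(P_{Z|\U_B}\big\|q_{\hat\U_B}\big).
\]
Applying \eqref{eq:tv} to the first term and \eqref{eq:v} to the second gives
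\begin{equation}\label{eq:smooth}
|I(\U_B;Z)-I(\U^*_B;Z)|\le Cv .
\end{equation}

For every system, $\rho_{\la}$ equals $\sum_k\lambda_kI(U_kJ_k;X_k)$ plus a combination, with bounded coefficients, of informations covered by \eqref{eq:smooth}. In the separate setup this follows from \eqref{eq:rho1} and
\[
I(U_k;\X|\U_{[k-1]})=I(\U_{\{k\}};X_k)-I(\U_{\{k\}};S^+)+I(\U_{[k]};S^+)-I(\U_{[k-1]};S^+).
\]
In the cooperative setup, both \eqref{eq:rho1} and \eqref{eq:rho2} read
\[
\rho_{\la}(\U)=\lambda_1I(\U_{[1]};X_1)+\lambda_2I(\U;X_2)-\lm I(\U_{[1]};X_2).
\]
Passing to $\U^*$ lowers $I(U_kJ_k;X_k)$ by $\E D(\pi_k\|\hat\pi_k)$. Both pmfs give mass at most $C\lambda_k^2$ to the letters other than $\hat U_k$, and these letters account for at least half of $\|\pi_k-\hat\pi_k\|$. Bounding divergence below by squared Hellinger distance gives $\E D(\pi_k\|\hat\pi_k)\ge v_k/(C\lambda_k^2)$. Therefore
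\begin{equation}\label{eq:gain2}
L_{\la}(\U^*)-L_{\la}(\U^+)\ge\sum_k\frac{v_k}{C\lambda_k}-Cv\ge v .
\end{equation}

\emph{Step 3: the set $\mathcal P$.} Let $\mathcal P$ consist of the posteriors $P_{\X|\U^*=\mathbf u}$, $\mathbf u\in\mathcal X$. For the original system, \eqref{eq:b} and \eqref{eq:v} give $\E\,\dist(P_{\X|\U},\mathcal P)^2\le C(b+v)$. Together with \eqref{eq:gain1}, \eqref{eq:gain2}, and $L_{\la}(\U^*)\le\Phi(\la)$, this proves \eqref{eq:stab1} for small $\lambda_0$.

For a pmf $\pi$ on $\mathcal X$, let $\pi_Y$ be the pmf it induces on $Y$. The set $\mathcal P$ consists of one point within $C\lm^2$ of each point mass. By (G), $\|\pi-\pi'\|\le C\|\pi_Y-\pi'_Y\|$ for $\pi,\pi'\in\mathcal P$. For arbitrary $\pi,\pi'$, the triangle inequality then gives
\[
\|\pi-\pi'\|^2\le C\big(\|\pi_Y-\pi'_Y\|^2+\dist(\pi,\mathcal P)^2+\dist(\pi',\mathcal P)^2\big).
\]
Let $\pi,\pi'$ be copies of $P_{\X|V'}$ that are independent given $V$. The channel to $S^+$ is positive, so $I(V';S^+|V)\le C\,\E\|\pi-\pi'\|^2$. By Pinsker's inequality, $\E\|\pi_Y-\pi'_Y\|^2\le C\,I(V';Y|V)$. Hence
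\[
I(V';S^+|V)\le C\,I(V';Y|V)+C\,\E\,\dist(P_{\X|V'},\mathcal P)^2 .
\]
Multiplying by $\lm$ proves \eqref{eq:stab2} as soon as $C\sqrt{\lambda_0}\le1$. \hfill$\blacksquare$

\end{document}
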